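\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\fF}{\mathfrak F}
\newcommand{\dn}{\partial_{\mathbf n}}

\begin{document}

\title{Determining an obstacle and an analytic running cost of a quadratic mean field game from partial boundary data:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
\smallskip
Ding, Liu and Zheng stated four theorems on recovering an interior obstacle and the running cost of a quadratic mean field game (MFG) from measurements on part of the outer boundary. The obstacle has connected complement, and the outer boundary condition is of Dirichlet or Neumann type. The cost is entire in the density and vanishes at a constant background density, together with its first derivative if that constant is positive. We give a short proof of all four theorems, using only nonnegative initial densities and only the measurement of the density. The two costs are compared once, at the first Taylor coefficient where they differ. A linearized Hopf--Cole substitution decouples the resulting system, and either a mass balance or Liouville's theorem shows that the coefficients agree after all. No induction or adjoint problem is needed. The proof also avoids a completeness argument that is not justified in the original paper.

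\section{Introduction}

\subsection{Background and problem setup}

Mean field games \cite{HMC,LL} describe equilibria of large populations in which each agent reacts to the distribution of the others. The associated inverse problem asks whether the costs paid by the agents can be read off from observations of the game. Uniqueness from measurements taken over the state space is studied in \cite{LMZ,LZ,RSWZ}. Partial boundary data are treated numerically in \cite{Chow}, and theoretically for stationary games in \cite{DLZs}. Ding, Liu and Zheng \cite{DLZ} consider a time-dependent game with partial data in which an obstacle is also unknown; see also \cite[Section~5.1]{LLZ}. Their uniqueness theorems are the subject of this paper.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain of class $C^{2+\alpha}$, $0<\alpha<1$, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. An \emph{obstacle} is a nonempty open set $D\Subset\Omega$ of class $C^{2+\alpha}$ for which $M=\Omega\setminus\overline D$ is connected. Put $Q=M\times(0,T)$ and $U_T=\Gamma\times(0,T)$. For a given constant $c\ge0$, consider
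\begin{equation}\label{mfg}
\begin{cases}
-\partial_t v-\Delta v+\frac12|\nabla v|^2=K(x,\rho) & \text{in } Q,\\[2pt]
\partial_t\rho-\Delta\rho-\nabla\cdot(\rho\nabla v)=0 & \text{in } Q,\\[2pt]
v=0,\quad \rho=c & \text{on } \partial D\times(0,T),\\[2pt]
\cS v=0,\quad \cS(\rho-c)=0 & \text{on } \partial\Omega\times(0,T),\\[2pt]
v(\cdot,T)=0,\quad \rho(\cdot,0)=\rho_0 & \text{in } M.
\end{cases}
\end{equation}
Here $v$ is the value function, $\rho$ the density and $K$ the running cost. The operator $\cS$ is the identity $\cI$ or the outward normal derivative $\dn$. A diffusion coefficient $\nu>0$, as in \cite{DLZ}, is reduced to $1$ by replacing $(t,v,K)$ with $(\nu t,v/\nu,K/\nu^2)$.

One observes the boundary trace that is not prescribed:
\[
\cO y=\dn y|_\Gamma\quad\text{if }\cS=\cI,
\qquad\qquad
\cO y=y|_\Gamma\quad\text{if }\cS=\dn .
\]
For one fixed weight $q$, the measurement map of \cite{DLZ} is
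\[
\Lambda_{K,D}(\rho_0)=\Big(\int_{U_T}q\,\cO v\,dS\,dt,\ \ \cO\rho\Big).
\]
We need only its second component, and only for small nonnegative perturbations of $c$. Set
\[
\cH_D=\{g\in C^{2+\alpha}(\overline\Omega):\ g\ge0\text{ in }M,\quad g=0\text{ on }\partial D,\quad \cS g=0\text{ on }\partial\Omega\}.
\]
Only the values of $g$ on $\overline M$ matter, and functions in $C^{2+\alpha}(\overline M)$ are tacitly extended to $\overline\Omega$. For two pairs $(K_j,D_j)$ with densities $\rho_j$, our hypothesis is
\begin{equation}\label{H}
\begin{gathered}
\cO\rho_1=\cO\rho_2\ \text{ on }U_T\quad\text{when }\rho_0=c+\epsilon g,\\
\text{for each }g\in\cH_{D_1}\cap\cH_{D_2}\text{ and all sufficiently small }\epsilon>0.
\end{gathered}
\end{equation}
It follows from $\Lambda_{K_1,D_1}=\Lambda_{K_2,D_2}$, whatever the weight. We prove that \eqref{H} implies $(K_1,D_1)=(K_2,D_2)$ in the following settings, where the costs are entire in $\rho$ (Definition~\ref{adm}).

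\medskip
\emph{(i) Homogeneous boundary data: $c=0$ and $K_j(x,0)=0$.}
\begin{itemize}
\item The case $\cS=\cI$ is Theorem~\ref{thmD}, which gives \cite[Theorem~4.1]{DLZ}.
\item The case $\cS=\dn$ is Theorem~\ref{thmN}, which gives \cite[Theorem~4.2]{DLZ}.
\end{itemize}

\emph{(ii) Inhomogeneous boundary data: $c>0$ and $K_j(x,c)=\partial_\rho K_j(x,c)=0$.}
\begin{itemize}
\item Theorem~\ref{thmI} covers both choices of $\cS$ and gives \cite[Theorems~5.1 and~5.2]{DLZ}.
\end{itemize}

In (ii) we correct two misprints of \cite{DLZ} in accordance with its introduction and proofs. Its Theorem~5.1 names the class $\mathcal A$ where $\mathcal B$ is meant. Its system (1.1) interchanges the two boundary constants; the intended mixed problem has $\rho=c$ on $\partial D$ and $\dn\rho=0$ on $\partial\Omega$, as above (compare \cite[(5.1.1)]{LLZ}).

\subsection{Technical developments and discussion}

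The only earlier approach known to us is that of \cite{DLZ}. It differentiates \eqref{mfg} in $N$ parameters, recovers the Taylor coefficients of $K$ by induction, and at each order tests the equation for $v$ against a positive solution $b$ of an adjoint problem. Let $F$ be the difference of the first coefficients, and let $(\lambda_k,\phi_k)$ be the eigenpairs of $-\Delta$. The test gives
\begin{equation}\label{old}
\int_M F\,b_k\,\phi_k\,dx=0\quad\text{for all }k,
\qquad b_k(x)=\int_0^Te^{-\lambda_kt}b(x,t)\,dt .
\end{equation}
Step~II of the proof of \cite[Theorem~4.1]{DLZ} concludes that $Fb_k=0$, and the other three proofs make the same kind of inference. Completeness of $\{\phi_k\}$ does not justify it, because $b_k$ depends on $k$. Nor does $b_k>0$ suffice by itself, since a function that changes sign is orthogonal to some positive function. In fact \eqref{old} is an inverse source problem with final observation, a class of problems in which uniqueness can fail \cite{Kostin}. We do not decide whether \eqref{old} forces $F=0$.

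We work with the density instead. At the first order where the costs differ, the difference of the two games solves one triangular linear system, of the same form for all orders and all four settings. The product rule turns it into two heat equations. If the input is built from eigenfunctions, their sources are exponential in time and are removed by an operator $\partial_t+\mu$. A mass balance then finishes the homogeneous Dirichlet case, and Liouville's theorem finishes the other three. Thus the hierarchy of linearized systems, the induction, the adjoint problem and the weight all disappear. The unique continuation we need is just the spatial analyticity of solutions of the heat equation. No result of \cite{DLZ} is used.

Several ingredients are borrowed. The use of the implicit function theorem and the recovery of $D$ from the first linearization follow \cite{DLZ} and, for elliptic equations, Lassas, Liimatainen, Lin and Salo \cite{LLLS}. Keeping the input nonnegative by means of a dominant positive term is also from \cite{DLZ}. Our substitution linearizes the Hopf--Cole change of variables for quadratic games; see Gu\'eant \cite{Gueant}. Eigenfunction inputs are combined with completeness by Liu and Zhang \cite{LZ}, and with conservation of mass by Ren, Soedjak, Wang and Zhai \cite{RSWZ}, in both cases for interior data. Differentiation and analytic continuation in time are classical devices for inverse source problems. What we add is the way these tools extract $K$ from the partial boundary trace of $\rho$.

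Section~\ref{sec:wp} treats the forward problem and Section~\ref{sec:lin} derives the linear system. The uniqueness theorems are proved in Sections~\ref{sec:hom} and~\ref{sec:inhom}.

\section{Well-posedness of the MFG system}\label{sec:wp}

\begin{defn}[Admissible classes, as in \cite{DLZ}]\label{adm}
Let $z\mapsto K(\cdot,z)$ be an entire function with values in $C^\alpha(\overline M)$, and write
\[
K(x,z)=\sum_{i\ge0}K^{(i)}(x)\frac{(z-c)^i}{i!}.
\]
For $c=0$, we say $K\in\mathcal A$ if $K^{(0)}=0$. For $c>0$, we say $K\in\mathcal B(c)$ if $K^{(0)}=K^{(1)}=0$. In either case $K$ is called \emph{admissible}.
\end{defn}

Complex values are allowed, with $|\nabla v|^2$ read as $\nabla v\cdot\nabla v$. Fix $p>n+2$. Let $Y$ be the space of $y\in W^{2,1}_p(Q)$ satisfying
\begin{equation}\label{bc}
y=0\ \text{ on }\partial D,\qquad \cS y=0\ \text{ on }\partial\Omega .
\end{equation}
Let $Y_0$ and $Y_T$ be its subspaces defined by $y(0)=0$ and $y(T)=0$. Let $A=-\Delta$ be the self-adjoint operator in $L^2(M)$ whose domain $\mathcal D(A)$ consists of the $H^2$ functions satisfying \eqref{bc}. We use three textbook facts about linear equations \cite{GT,LSU}. The mixed conditions cause no loss of regularity, since $\partial D$ and $\partial\Omega$ are disjoint compact sets.

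\begin{itemize}
\item[(L1)] The map $y\mapsto(y,\nabla y)$ is bounded from $Y$ to $C(\overline Q)^{1+n}$. The operators $\partial_t-\Delta:Y_0\to L^p(Q)$ and $-\partial_t-\Delta:Y_T\to L^p(Q)$ are isomorphisms. If $g\in\cH_D$, then $e^{-tA}g\in Y$, and this function is positive in $Q$ unless $g\equiv0$ in $M$.

\item[(L2)] There is an orthonormal basis of real eigenfunctions $\phi_k\in C^{2+\alpha}(\overline M)$ of $A$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and with $\phi_1>0$ in $M$. By Hopf's lemma, $\dn\phi_1<0$ at each boundary zero of $\phi_1$. Hence $|\phi_k|\le C_k\phi_1$, and $\phi_1>0$ on $\partial\Omega$ if $\cS=\dn$.

\item[(L3)] For $\delta>0$, the operator $e^{-\delta A}:L^2(M)\to C^1(\overline M)$ is bounded. So, by the spectral theorem, $\zeta\mapsto e^{-\zeta A}f$ is holomorphic from $\{\operatorname{Re}\zeta>0\}$ to $C^1(\overline M)$ for $f\in L^2(M)$, and
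\[
\|e^{-\zeta A}f\|_{C^1(\overline M)}\le C_\delta\, e^{-\lambda_1\operatorname{Re}\zeta}\|f\|_{L^2(M)}
\qquad(\operatorname{Re}\zeta\ge\delta).
\]
\end{itemize}

\begin{thm}\label{wp}
Let $K$ be admissible, $g\in\cH_D$ and $u=e^{-tA}g$. For small $\epsilon$, system \eqref{mfg} with $\rho_0=c+\epsilon g$ has exactly one solution with $(v,\rho-c)$ in a fixed small neighbourhood of $0$ in $Y\times Y$. In the norm of $Y$,
\begin{equation}\label{first}
v=O(\epsilon),\qquad \rho-c=\epsilon u+o(\epsilon).
\end{equation}
\end{thm}

\begin{proof}
Write $\rho=c+\epsilon u+\sigma$. The system becomes $\fF(\epsilon,v,\sigma)=0$, where $\fF:\mathbb R\times Y_T\times Y_0\to L^p(Q)^2$ is given by
\[
\fF(\epsilon,v,\sigma)=\Big(-\partial_tv-\Delta v+\tfrac12|\nabla v|^2-K(x,\rho),\ \ \partial_t\sigma-\Delta\sigma-\nabla\cdot(\rho\nabla v)\Big).
\]
This map is smooth: the quadratic terms are bounded bilinear maps by (L1), and the series for $K(x,\rho)$ converges on all of $L^\infty(Q)$. It vanishes at the origin, where its derivative in $(v,\sigma)$ is
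\begin{equation}\label{L}
L(v,\sigma)=\big(-\partial_tv-\Delta v-K^{(1)}\sigma,\ \ \partial_t\sigma-\Delta\sigma-c\Delta v\big).
\end{equation}
Since $c=0$ or $K^{(1)}=0$, the operator $L$ is triangular, and so invertible by (L1). The implicit function theorem gives a locally unique smooth curve of solutions, with derivative $L^{-1}(K^{(1)}u,0)$ at $\epsilon=0$. The second component of this derivative is zero both when $c=0$ and when $K^{(1)}=0$. This proves \eqref{first}.
\end{proof}

Measurements always refer to this solution. A solution close to $(0,c)$ in $C^{2+\alpha,1+\alpha/2}(\overline Q)$, as considered in \cite{DLZ}, coincides with it by local uniqueness.

\section{Linearization at the first differing order}\label{sec:lin}

\subsection{The linearized system}

Suppose that $D_1=D_2=D$ and that $K_1\ne K_2$ are admissible. There is a least $N\ge1$ such that
\begin{equation}\label{F}
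F:=\big(K_1^{(N)}-K_2^{(N)}\big)/N!\ \not\equiv\ 0 .
\end{equation}
For $g\in\cH_D$ put $u=e^{-tA}g$. Let $m$ be the leading profile of the density:
\[
m=u\quad\text{if }c=0,\qquad\qquad m=c\quad\text{if }c>0 .
\]
Define $w\in Y_T$, and then $r\in Y_0$, by
\begin{equation}\label{wr}
-\partial_tw-\Delta w=Fu^N,\qquad \partial_tr-\Delta r=\nabla\cdot(m\nabla w).
\end{equation}

\begin{lem}\label{lin}
If \eqref{H} holds, then $\cO r=0$ on $U_T$.
\end{lem}

\begin{proof}
Let $\fF_j$ and $Z_j=(v_j,\sigma_j)$ be the map and the solution belonging to $K_j$. By \eqref{first} and the choice of $N$,
\[
\fF_1(\epsilon,Z_1)-\fF_1(\epsilon,Z_2)=\big((K_1-K_2)(x,\rho_2),\,0\big)=\epsilon^N\big(Fu^N+o(1),\,0\big).
\]
The left side is $L_\epsilon(Z_1-Z_2)$, where $L_\epsilon$ is the average of $\partial_Z\fF_1(\epsilon,\cdot)$ over the segment from $Z_2$ to $Z_1$. As $\epsilon\to0$, it tends in norm to the isomorphism $L$ of \eqref{L} for $K_1$. Hence
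\[
\epsilon^{-N}(v_1-v_2,\ \rho_1-\rho_2)\longrightarrow L^{-1}(Fu^N,0)\quad\text{in }Y\times Y .
\]
If $c>0$, the limit is $(w,r)$, and \eqref{H} gives $\cO r=0$.

If $c=0$, the limit is $(w,0)$. Subtracting the two density equations, we find that $r_\epsilon=\epsilon^{-N-1}(\rho_1-\rho_2)\in Y_0$ satisfies
\[
\partial_tr_\epsilon-\Delta r_\epsilon-\nabla\cdot(r_\epsilon\nabla v_1)
=\nabla\cdot\Big(\frac{\rho_2}{\epsilon}\,\nabla\frac{v_1-v_2}{\epsilon^N}\Big).
\]
The operator on the left tends in norm to the isomorphism $\partial_t-\Delta:Y_0\to L^p(Q)$. The right side tends to $\nabla\cdot(u\nabla w)$ in $L^p(Q)$. So $r_\epsilon\to r$ in $Y$, and again $\cO r=0$.
\end{proof}

We decouple \eqref{wr} by setting
\[
\psi=2r+mw\in Y,
\]
a linearized form of the Hopf--Cole variable $2\rho e^{v/2}$. Since $m$ solves the heat equation,
\[
(\partial_t-\Delta)(mw)=m(\partial_tw-\Delta w)-2\nabla m\cdot\nabla w .
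\]
Adding $2(\partial_t-\Delta)r=2m\Delta w+2\nabla m\cdot\nabla w$ gives
\begin{equation}\label{psi}
\partial_t\psi-\Delta\psi=m(\partial_tw+\Delta w)=-F\,m\,u^N .
\end{equation}

\subsection{Two auxiliary lemmas on the heat equation}

Both lemmas are standard, and we include their short proofs.

\begin{lem}\label{ucp}
Let $B$ be a ball centred on $\Gamma$ with $B\cap\partial\Omega\subset\Gamma$, and let $G\subset\Omega$ be a connected open set containing $B\cap\Omega$. Let $y$ solve the heat equation in $G\times(0,T)$, with $y$ and $\nabla y$ continuous on $\overline G\times(0,T)$. If $y=\dn y=0$ on $(B\cap\partial\Omega)\times(0,T)$, then $y=0$.
\end{lem}

\begin{proof}
Extended by zero to $B\setminus\Omega$, the function $y$ solves the heat equation in $(G\cup B)\times(0,T)$ in the sense of distributions. It is therefore smooth, and real analytic in $x$ for each $t$ (see \cite[Section~2.3.3]{Evans}). It vanishes on the nonempty open set $B\setminus\overline\Omega$, and $G\cup B$ is connected.
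\end{proof}

\begin{lem}\label{exp}
Let $y\in Y$ satisfy $y(0)\in\mathcal D(A)$ and $\partial_ty-\Delta y=e^{-\mu t}f$, where $\mu\in\mathbb R$ and $f\in L^2(M)$. Then $y(T)\in\mathcal D(A)$, and for $0<t<T$
\[
(\partial_t+\mu)y=e^{-tA}h\quad\text{in }C^1(\overline M),\qquad h=f+(\mu-A)y(0)\in L^2(M).
\]
\end{lem}

\begin{proof}
Duhamel's formula reads
\[
e^{\mu t}y(t)=e^{t(\mu-A)}y(0)+\int_0^te^{\tau(\mu-A)}f\,d\tau .
\]
Both terms lie in $\mathcal D(A)$. The derivative of their sum is $e^{t(\mu-A)}h$, which for $t>0$ is continuous with values in $C^1(\overline M)$ by (L3).
\end{proof}

When we use \eqref{wr}, the input $g$ will be a finite combination of eigenfunctions. Then $Fu^N$ is a finite sum of exponential sources, and Lemma~\ref{exp} with time reversed gives $w(0)\in\mathcal D(A)$. Consequently
\begin{equation}\label{dom}
\psi(0)=m(0)w(0)\in\mathcal D(A).
\end{equation}

\section{Simultaneous recovery for homogeneous boundary data}\label{sec:hom}

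\subsection{Uniqueness under the outer Dirichlet condition}

\begin{thm}\label{thmD}
Let $c=0$ and $\cS=\cI$. For $j=1,2$, let $D_j$ be an obstacle and $K_j\in\mathcal A$. If \eqref{H} holds, then $D_1=D_2$ and $K_1=K_2$.
\end{thm}

\begin{proof}
\emph{Step I. The obstacle.} This step is valid for every $c\ge0$, both choices of $\cS$ and all admissible costs. Put $M_j=\Omega\setminus\overline{D_j}$. Take a ball $B$ centred on $\Gamma$, so small that $B\cap\partial\Omega\subset\Gamma$ and that $B\cap\Omega$ is a connected subset of $M_1\cap M_2$. Let $G$ be the component of $M_1\cap M_2$ containing $B\cap\Omega$. Choose $0\le g\in C_c^\infty(G)$ with $g\not\equiv0$, and let $u_j$ be its heat evolution in $M_j$.

By \eqref{H} and \eqref{first}, the functions $u_1$ and $u_2$ have the same Cauchy data on $U_T$. Lemma~\ref{ucp} gives $u_1=u_2$ on $\overline G\times(0,T)$. Suppose $G\ne M_1$. As $M_1$ is connected, there is a point $x\in M_1\cap\partial G$. Since $G$ is a component of $M_1\cap M_2$, this point is not in $M_2$, and so it lies on $\partial D_2$. Then (L1) gives the contradiction
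\[
0<u_1(x,t)=u_2(x,t)=0 .
\]
Thus $M_1=G$, and likewise $M_2=G$. Each $D_j$ is the interior of its closure, so $D_1=D_2$.

\medskip
\emph{Step II. Mass balance.} Suppose $K_1\ne K_2$, and use the notation of Section~\ref{sec:lin}. Both $m=u$ and $w$ vanish on $\partial M$, so $\dn\psi=2\dn r$ on $\partial M\times[0,T]$. Lemma~\ref{lin} and $r(0)=0$ therefore give
\begin{equation}\label{flux}
\dn\psi=0\quad\text{on }U_T\ \text{ and on }\partial M\times\{0\}.
\end{equation}
Integrate the equation for $r$ over $Q$. Since $r(0)=w(T)=0$ and $u=0$ on $\partial M$, we get
\begin{equation}\label{mass}
\int_M\psi(T)\,dx=2\int_Mr(T)\,dx=\int_0^T\!\!\int_{\partial M}\dn\psi\,dS\,dt .
\end{equation}

\medskip
\emph{Step III. The running cost.} Fix $k$ and take $g=\phi_1+s\phi_k$, which belongs to $\cH_D$ for small $|s|$ by (L2). Then $u=e^{-\lambda_1t}\phi_1+se^{-\lambda_kt}\phi_k$, and $w$, $r$, $\psi$ are polynomials in $s$ with coefficients in $Y$. Let $\Psi$ be the coefficient of $s$ in $\psi$. The conditions that \eqref{dom}, \eqref{flux} and \eqref{mass} impose on $\psi$ are linear, so $\Psi$ satisfies them too. By \eqref{psi},
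\begin{equation}\label{Psi}
\partial_t\Psi-\Delta\Psi=-(N+1)e^{-\mu t}F\phi_1^N\phi_k,\qquad \mu=N\lambda_1+\lambda_k .
\end{equation}
By Lemma~\ref{exp}, the function $(\partial_t+\mu)\Psi$ solves the homogeneous heat equation. Its Cauchy data vanish on $U_T$ by \eqref{flux}, so it is zero by Lemma~\ref{ucp}. Hence $\Psi=e^{-\mu t}\Psi_0$ with $\Psi_0\in\mathcal D(A)$.

Now \eqref{flux} at $t=0$ gives $\dn\Psi_0=0$ on all of $\partial M$, and then \eqref{mass} gives $\int_M\Psi_0\,dx=0$. Integrating \eqref{Psi} over $M$, we obtain
\[
(N+1)\int_MF\phi_1^N\phi_k\,dx=\int_M(\Delta\Psi_0+\mu\Psi_0)\,dx=0 .
\]
The function $F\phi_1^N$ does not depend on $k$ and is orthogonal to every $\phi_k$, so it vanishes. Since $\phi_1>0$ in $M$, this contradicts \eqref{F}.
\end{proof}

\subsection{Uniqueness under the outer Neumann condition}

\begin{thm}\label{thmN}
Let $c=0$ and $\cS=\dn$. For $j=1,2$, let $D_j$ be an obstacle and $K_j\in\mathcal A$. If \eqref{H} holds, then $D_1=D_2$ and $K_1=K_2$.
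\end{thm}

\begin{proof}
Step~I above gives $D_1=D_2$. Suppose $K_1\ne K_2$ and take $g=\phi_1$, so that $Fu^N=e^{-at}f$ with $a=N\lambda_1$ and $f=F\phi_1^N$. By (L2), the following holds with $\kappa=\lambda_1$ and $m_0=\phi_1$:
\begin{equation}\label{m}
m=e^{-\kappa t}m_0(x),\qquad \kappa\le\lambda_1,\qquad m_0>0\ \text{ on }\Gamma,\qquad \cO(mw)=m\,\cO w .
\end{equation}
The rest of the proof uses the choice of $c$ and $\cS$ only through \eqref{m}.

Apply Lemma~\ref{exp} to $\psi$, using \eqref{psi} and \eqref{dom}, and to $t\mapsto w(T-t)$. For some $h\in L^2(M)$ this gives
\[
(\partial_t+a+\kappa)\psi=e^{-tA}h,\qquad(\partial_t+a)w=-e^{-aT}e^{-(T-t)A}f .
\]
By Lemma~\ref{lin} and \eqref{m}, we have $e^{\kappa t}\cO\psi=m_0\,\cO w$ on $U_T$. Applying $\partial_t+a$ yields
\begin{equation}\label{glue}
e^{\kappa t}\,\cO e^{-tA}h=-e^{-aT}m_0\,\cO e^{-(T-t)A}f\qquad\text{on }U_T .
\end{equation}

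Fix a point of $\Gamma$ and let $t$ be complex. By (L3) and $\kappa\le\lambda_1$, the left side of \eqref{glue} is holomorphic for $\operatorname{Re}t>0$ and bounded for $\operatorname{Re}t\ge T/2$. The right side is holomorphic for $\operatorname{Re}t<T$, is bounded for $\operatorname{Re}t\le T/2$, and tends to $0$ as $t\to-\infty$. The two sides agree on $(0,T)$, so together they define a bounded entire function. By Liouville's theorem it is zero.

Since $m_0>0$ on $\Gamma$, the solution $e^{-tA}f$ of the heat equation has zero Cauchy data on $U_T$. It vanishes by Lemma~\ref{ucp}. Letting $t\to0$ gives $F\phi_1^N=f=0$, which contradicts \eqref{F}.
\end{proof}

\section{Simultaneous recovery for inhomogeneous boundary data}\label{sec:inhom}

\begin{thm}\label{thmI}
Let $c>0$, and let $\cS=\cI$ or $\cS=\dn$. For $j=1,2$, let $D_j$ be an obstacle and $K_j\in\mathcal B(c)$. If \eqref{H} holds, then $D_1=D_2$ and $K_1=K_2$.
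\end{thm}

\begin{proof}
Step~I of the proof of Theorem~\ref{thmD} gives $D_1=D_2$. Suppose $K_1\ne K_2$ and take $g=\phi_1$. Now $m=c$, so \eqref{m} holds for either $\cS$ with $\kappa=0$ and $m_0=c$. The argument following \eqref{m} gives a contradiction.
\end{proof}

\begin{rem}
The theorems are unaffected if one imposes further compatibility conditions on $g$ at the boundary, because it is enough to assume \eqref{H} for $0\le g\in C_c^\infty(M_1\cap M_2)$. Step~I uses only such $g$, so it remains to extend Lemma~\ref{lin} from these inputs to $\cH_D$.

Let $g\in C_c^\infty(M)$ be real, and let $0\le\chi\in C_c^\infty(M)$ equal $1$ on its support. The trace $\cO r$ belonging to $g+s\chi$ is a polynomial in $s$ that vanishes for large $s$, and hence also at $s=0$. Next, approximate $g\in\cH_D$ in $L^2(M)$ by uniformly bounded real $g_l\in C_c^\infty(M)$. The corresponding $u_l$ are uniformly bounded and tend to $u$ in $L^2(0,T;H^1(M))$. Hence $w_l\to w$ in $Y$, and $\nabla\cdot(m_l\nabla w_l)\to\nabla\cdot(m\nabla w)$ in $L^2(Q)$. It follows that $r_l\to r$ in $L^2(0,T;H^2(M))$, so $\cO r=0$.
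\end{rem}

\end{document}
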